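# A constant-factor approximation for fitting orders and other walk-local structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic constant-factor approximation algorithm for fitting complete pairwise data by a member of any fixed class that is walk-local over a finite associative composition table. Walk-locality means that the walks between boundedly many items at a time decide whether partial data can be completed. Such classes include bucket orders, partial orders, preorders, and the consistent networks of Allen's interval algebra and of RCC8. If $b$ pairs are missing from the data, the number of errors is $O(\mathrm{OPT}/\varepsilon)+\varepsilon b$ for any $0<\varepsilon\le 1$.

**Keywords:** Approximation algorithms, Ranking, Partial orders, Qualitative constraints

## 1. Introduction and problem definition

Let $M$ be a set of $m$ items, and let $\Sigma$ be a finite set of *colours*, the possible relations between two items. Every colour $x$ has a converse $\bar x$, with $\bar{\bar x}=x$. A special colour $e=\bar e$ relates each item to itself. A *composition table* gives, for any colours $x$ and $y$, the set $x\circ y\subseteq\Sigma$ of colours allowed on the third side of a triangle. We extend composition and converse to sets by taking unions, and require

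$$(x\circ y)\circ z=x\circ(y\circ z),\qquad e\circ x=x\circ e=\{x\},\qquad \overline{x\circ y}=\bar y\circ\bar x,\qquad e\in x\circ y\iff y=\bar x .$$

These tables are also known as finite integral relation algebras.

A *colouring* is a map $H:M\times M\to\Sigma$ with $H(u,u)=e$ and $H(v,u)=\overline{H(u,v)}$. It is *consistent* if $H(u,w)\in H(u,v)\circ H(v,w)$ for all $u,v,w$. For example, take $\Sigma=\{e,<,>\}$ with ${<}\circ{<}=\{<\}$ and ${<}\circ{>}={>}\circ{<}=\Sigma$. The consistent colourings are then the bucket orders, where $e$ means "in the same bucket".

In a *partial colouring*, some pairs of distinct items are *blank* and the others are *edges*. A *walk* follows edges and may repeat them. Its *value* is the composition of the colours along it, or $\{e\}$ if its length is zero. Let $N\le 2^{|\Sigma|}$ be the number of sets that can occur as values. A closed walk is *good* if its value contains $e$, and *bad* otherwise. The axioms give

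$$e\in X\circ Y\iff X\cap\bar Y\neq\emptyset. \tag{1}$$

So goodness does not depend on the starting point or the direction. Also, two walks with the same ends have intersecting values exactly when they form a good closed walk.

Throughout, $\mathcal K$ is a class of finite consistent colourings that is closed under isomorphism and restriction and has members of every size. A partial colouring is *completable* if it extends to a member of $\mathcal K$ on the same items.

**Problem FIT-$\mathcal K$.** Given a partial colouring $G$ of $M$, find $H\in\mathcal K$ on $M$ that differs from $G$ on as few edges as possible.

We write OPT for the minimum, and call the input *complete* if no pair is blank.

A colouring $H$ of a set $S\subseteq M$ *respects* a walk from $a\in S$ to $a'\in S$ if $H(a,a')$ belongs to the value of the walk. The walk may leave $S$ and may be arbitrarily long. By induction on length, a consistent colouring respects all of its own walks. Our hypothesis is a converse to this fact.

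**Definition.** Let $s\ge1$. The class $\mathcal K$ is *$s$-local* if a partial colouring $K$ is completable whenever every set of at most $s$ items carries a member of $\mathcal K$ that respects all walks of $K$ between those items. It is *walk-local* if it is $s$-local for some $s$.

Thus 1-locality says that bad closed walks are the only reason why completion can fail.

We prove that FIT-$\mathcal K$ on complete inputs has a deterministic constant-factor approximation for every fixed walk-local class. Blank pairs add an arbitrarily small error each, at the price of a larger factor (Theorem 2.6). For 1-local classes and complete inputs, we also show that OPT is within a constant factor of the largest number of edge-disjoint bad triangles (Theorem 2.9). Section 3 verifies walk-locality for a range of classes, and gives a finite sufficient test on the table.

Earlier guarantees of this kind treat one class at a time. Ailon, Charikar and Newman [3] analysed random pivots for linear orders and clusterings. Ukkonen, Puolamäki, Gionis and Mannila [16] obtained a factor of 9 for bucket orders by classifying the triangles of the input. Their analysis prompted our question of which tables of triangles admit a constant factor.

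Pivots have also been used for ultrametrics with a bounded number of levels [2], and give a logarithmic factor for general metrics [8]. For clustering, one can first cover the bad triangles and then pivot [1,18]. Fitting a preorder, known as Transitivity Editing, is NP-hard [19], and its maximization version has a 4-approximation [13]. Complete instances of Boolean constraint problems are studied in [5], and completions of partial structures are central to structural Ramsey theory [12].

The closest precedent for our main tool concerns linear orders. Fox, Keevash and Sudakov [9], following Chudnovsky, Seymour and Sullivan [7], considered digraphs with $D$ nonadjacent pairs and no directed cycle of length at most $r$, where $r\ge3$. They showed that deleting $O(D/r^2)$ arcs makes such a digraph acyclic. Theorem 2.4 gives a statement of this kind, with rate $O(D/r)$, for every composition table. Our constants are large, and do not improve the specialized bounds for linear orders, clusterings or bucket orders.

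## 2. A pivot algorithm that only erases, and its analysis

In the analyses of [3,16], a pair is decided once and for all by one pivot. For a general table, a pivot may only narrow down the colours of a pair. Choosing among the remaining colours can then create new bad triangles, so that errors multiply.

We therefore choose no colours until the end. A pivot records what short walks say about each item, and erases the edges along which longer walks would say more. The radius is chosen much as in region growing [10]. We show that some pivot and radius always erase few edges compared with the progress they make on blank pairs. Choosing pivots by such a ratio follows [17].

Fix $0<\varepsilon\le1$, and put

$$k=\lceil 8N^2/\varepsilon\rceil,\qquad L=2k+2 .$$

Let $K$ be a partial colouring in which every closed walk of length at most $L$ is good. A *shortcut* for a walk $W$ is a walk of $K$ that has the same ends, has length at most $L$, and has a value contained in the value of $W$. So a shortcut says at least as much about the two ends as $W$ does.

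The algorithm keeps a set of *active* items and a *working graph* on $M$ with two kinds of edges. *Soft* edges are edges of $K$ between active items. *Hard* edges are added by the algorithm and are never removed. A hard edge carries a value, and has the converse value when traversed backwards. Parallel hard edges with different values are allowed. A walk is *hard* if it uses a hard edge, and *soft* otherwise.

For an active item $p$ and any item $v$, define

$$R_j(p,v)=\{\text{values of walks from $p$ to $v$ that are hard or have length at most } j\}.$$

These families increase with $j$. For active $p$ and $v$, the members of $R_j(v,p)$ are the converses of those of $R_j(p,v)$.

Let $(u,v)$ be a soft edge of colour $c$. The triple $(p,u,v)$ is *critical at $j$* if there is an $X\in R_j(p,u)$ such that

$$\text{no member of } R_j(p,v) \text{ is contained in } X\circ c. \tag{2}$$

Progress is measured by tokens. A *token* is a triple $(a,a',X)$ with the following properties:

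- $a$ and $a'$ are distinct active items that are not joined by a soft edge;
- some soft walk from $a$ to $a'$ has value $X$;
- no path of two hard edges from $a$ to $a'$ has a value contained in $X$.

The *step* $(p,j)$ consists of lines 5–8 of Algorithm 1. Let $\mathrm{er}(p,j)$ be the number of edges it would erase, and let $\mathrm{de}(p,j)$ be the number of current tokens it would destroy.

```
 1: SHORTEN(K)
 2: K' ← K. Make all items active and all edges soft.
 3: while some item is active do
 4:    Choose an active p and a radius j in {2,...,k+1}
          with er(p,j) ≤ (2N/k)·de(p,j).
 5:    Compute and store R_j(p,v) for all items v.
 6:    Simultaneously erase, from K' and from the working graph, all soft
          edges {u,v} such that (p,u,v) or (p,v,u) is critical at j.
 7:    For all v ≠ p and all stored X in R_j(p,v),
          add a hard edge from p to v with value X.
 8:    Make p inactive, and remove its soft edges from the
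          working graph (but not from K').
 9: end while
10: RETURN K'
```

**Algorithm 1.** Erasing edges so that every remaining walk has a shortcut.

The first lemma holds for any choices of pivots and radii.

**Lemma 2.1.** *At all times, every hard walk has a shortcut. Immediately after a step $(p,j)$, the value of every walk from $p$ to an item $v$ contains a member of the stored family $R_j(p,v)$.*

**Proof.** Initially there are no hard walks. Suppose the first claim holds before the step $(p,j)$. By the assumption on $K$, the working graph before the step has the following property:

$$\text{every closed walk that is hard, or has length at most $L$, is good.} \tag{3}$$

We prove the second claim by induction on the length of the walk. For length zero, use $\{e\}\in R_j(p,p)$. Now take a walk from $p$ to $u$ whose value contains $X\in R_j(p,u)$, and extend it by an edge to $v$. There are four cases.

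- The edge is soft. It was not erased, so $(p,u,v)$ was not critical at $j$, and the claim follows.
- The edge is an old hard edge with value $Z$. Then $X\circ Z\in R_j(p,v)$.
- The edge is a new hard edge leaving $u=p$, with value $Y\in R_j(p,v)$. By (3) we have $e\in X$, so $X\circ Y\supseteq Y$.
- The edge is a new hard edge entering $v=p$, with value $\bar Y$ for some $Y\in R_j(p,u)$. Then $X\circ\bar Y$ is the value of an old closed walk that is hard or has length at most $2j\le L$. By (3), it contains $\{e\}\in R_j(p,p)$.

Now consider a hard walk from $a$ to $a'$ after the step. If it avoids $p$, it is an old hard walk and has a shortcut. Otherwise, split it at $p$. By the second claim, its value contains $\bar X\circ Y$ for some $X\in R_j(p,a)$ and $Y\in R_j(p,a')$. This set is the value of an old walk from $a$ to $a'$ that is either hard, or soft and of length at most $L$. In the first case we take a shortcut of that walk, and in the second we take the walk itself. □

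The next lemma is the centre of the analysis. An edge that one pivot might erase guarantees progress for other pivots at every radius. Large radii record what a walk says, and small radii destroy the walk.

**Lemma 2.2.** *Let $(p,u,v)$ be critical at $j\in\{2,\dots,k+1\}$, with $X$ and $c$ as in (2). Let $i\in\{2,\dots,k+1\}$.*

*(a) We have $X\circ c\in R_{j+1}(p,v)\setminus R_j(p,v)$.*

*(b) Both $(p,v,X\circ c)$ and $(p,u,X)$ are tokens.*

*(c) If $i\ge j$, the step $(u,i)$ destroys the token $(p,v,X\circ c)$.*

*(d) If $i\le j$, the step $(v,i)$ destroys the token $(p,u,X)$.*

**Proof.** By (2), $X\circ c\notin R_j(p,v)$. So $X$ is not the value of a hard walk from $p$ to $u$, or of one shorter than $j$. It is therefore the value of a soft walk of length $j$. This proves (a), and supplies the soft walks needed in (b).

Suppose that $(p,v)$ is a soft edge of colour $z$, or that $v=p$ and $z=e$. Since $j+2\le L$, (1) and (3) give $z\in X\circ c$. But $\{z\}\in R_j(p,v)$, which contradicts (2).

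Suppose next that $(p,u)$ is a soft edge of colour $z$, or that $u=p$ and $z=e$. In the same way, $z\in X$. Then $z\circ c\subseteq X\circ c$, and $z\circ c\in R_j(p,v)$ because $j\ge2$. This again contradicts (2).

The value of a hard walk from $p$ to $v$ belongs to $R_j(p,v)$, so it is not contained in $X\circ c$. A hard walk from $p$ to $u$ with a value contained in $X$ would extend to such a walk. This proves (b).

If $i\ge j$, then $\bar X\in R_i(u,p)$ and $\{c\}\in R_i(u,v)$. The step $(u,i)$ thus creates a path of two hard edges from $p$ to $v$ with value $X\circ c$. This proves (c).

For (d), suppose that a soft walk from $p$ to $u$ with value $X$ exists after the step $(v,i)$. The step adds a hard edge from $v$ to $u$ with value $\{\bar c\}$. So there is then a walk from $v$ to $p$ with value $\overline{X\circ c}$. By Lemma 2.1, this value contains a member of $R_i(v,p)$, computed before the step. The converse of that member lies in $R_i(p,v)\subseteq R_j(p,v)$ and is contained in $X\circ c$, contrary to (2). □

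**Lemma 2.3.** *The choice in line 4 is always possible.*

**Proof.** Let $T$ be the number of triples that are critical at some radius in $\{2,\dots,k+1\}$. The families $R_j(p,v)$ increase with $j$ and have at most $N$ members. By Lemma 2.2(a), each triple is therefore critical at no more than $N$ radii. Hence

$$\sum_{p,j}\mathrm{er}(p,j)\le NT.$$

For each of the $T$ triples $(p,u,v)$, fix one critical radius $j$ and a corresponding set $X$. For each of the $k$ radii $i$, assign the triple to the step $(u,i)$ if $i\ge j$, and to the step $(v,i)$ otherwise. By Lemma 2.2, that step destroys a token on the ordered pair $(p,v)$ or $(p,u)$, respectively.

For a given step $(w,i)$, a token on $(a,a')$ can be counted only for the triples $(a,w,a')$ and $(a,a',w)$. Hence

$$\sum_{w,i}\mathrm{de}(w,i)\ge kT/2.$$

It follows that the sum of $\mathrm{er}-(2N/k)\,\mathrm{de}$ over all possible steps is at most zero, so some term is at most zero. □

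**Theorem 2.4.** *Fix any composition table. Let $K$ be a partial colouring with $D$ blank pairs in which every closed walk of length at most $L$ is good. Algorithm 1 runs in time polynomial in $m$ and $1/\varepsilon$ and erases at most $\varepsilon D$ edges. Every walk of its output $K'$ has a shortcut in $K$.*

**Proof.** An edge of $K'$ stays soft until one of its ends is chosen as the pivot. It is then replaced by a hard edge with the same value. At the end, every walk of $K'$ of positive length therefore has a hard copy, and Lemma 2.1 gives a shortcut. A walk of length zero is its own shortcut.

Let $E$ be the number of erased edges. Tokens occur only on pairs that are blank in $K$ or have been erased, and each such pair has at most $2N$ possible tokens. A destroyed token never returns, since active items and soft edges only disappear while hard edges persist. Summing the inequality of line 4 over all steps gives

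$$E\le\frac{2N}{k}\cdot2N(D+E)\le\frac{\varepsilon}{2}(D+E).$$

As $\varepsilon\le1$, this yields $E\le\varepsilon D$.

There are $m$ steps, each with at most $mk$ candidates. The families $R_j$ and the tokens are found by breadth-first search. A state of the search consists of an item, one of the $N$ values, and a flag recording whether a hard edge has been used. □

We now use locality. Let $\mathcal K$ be $s$-local. An *obstruction* consists of a set $S$ of at most $s$ items and a family of at most $s^2|\Sigma|$ walks between items of $S$, each of length at most $L$, such that no member of $\mathcal K$ on $S$ respects them all. It uses at least one edge and at most $\lambda=s^2|\Sigma|L$ edges.

**Lemma 2.5.** *Let $\mathcal K$ be a fixed $s$-local class, and let $K$ have $D$ blank pairs. In polynomial time we can find either an obstruction in $K$, or a member of $\mathcal K$ that differs from $K$ on at most $\varepsilon D$ edges.*

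**Proof.** Consider each set $S$ of at most $s$ items. For every $(a,a')\in S^2$ and every colour $z$, select a walk from $a$ to $a'$ of length at most $L$ whose value omits $z$, if there is one. A colouring of $S$ respects the selected walks exactly when it respects all walks of length at most $L$ between items of $S$. The members of $\mathcal K$ with at most $s$ items form a fixed finite list, so we can check whether the selected walks form an obstruction.

Suppose they never do. Taking $|S|=1$ shows that all closed walks of length at most $L$ are good, so Theorem 2.4 applies and yields $K'$. Every set of at most $s$ items carries a member of $\mathcal K$ that respects the short walks of $K$. A colouring that respects a shortcut also respects the original walk, so this member respects all walks of $K'$ between its items. Thus $K'$ is completable.

The condition in the definition of $s$-locality is equivalent to completability. It can be tested in polynomial time, by computing the values of all walks and examining all sets of at most $s$ items. We can therefore fill the blank pairs of $K'$ one at a time, each with a colour that preserves completability. □

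**Theorem 2.6.** *Let $\mathcal K$ be a fixed $s$-local class over a finite composition table, and let $0<\varepsilon\le1$. Given an input with $b$ blank pairs, a deterministic algorithm finds, in time polynomial in $m$ and $1/\varepsilon$, a member of $\mathcal K$ with at most*

$$\frac{40\,s^2\,|\Sigma|\,N^2}{\varepsilon}\,\mathrm{OPT}+\varepsilon b$$

*errors. In particular, on complete inputs FIT-$\mathcal K$ has a $40s^2|\Sigma|N^2$-approximation algorithm.*

**Proof.** Apply Lemma 2.5 repeatedly. Whenever it returns an obstruction, erase all edges of that obstruction. The obstructions found are edge-disjoint. Each contains an edge on which an optimal solution differs from the input, because that solution respects its own walks. So at most $\lambda\,\mathrm{OPT}$ edges are erased in this way.

The last application of the lemma changes at most $\varepsilon(b+\lambda\,\mathrm{OPT})$ further edges. The total is at most $2\lambda\,\mathrm{OPT}+\varepsilon b$, and $L\le20N^2/\varepsilon$. □

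Almost all of the loss comes from the crude way in which this proof covers the obstructions. Inconsistencies that involve long walks cost only a factor $1+\varepsilon$.

**Theorem 2.7.** *Let $\mathcal K$ be $s$-local and let the input be complete. If $\tau$ is the least number of edges that meet all obstructions, then $\tau\le\mathrm{OPT}\le(1+\varepsilon)\tau$.*

**Proof.** The errors of an optimal solution meet every obstruction. For the upper bound, erase $\tau$ edges that meet all obstructions and apply Lemma 2.5. □

The analyses in [3,16] bound the optimum from below by means of triangles. For 1-local classes, triangles always determine the optimum up to a constant factor. We need one more counting argument, in the spirit of [3,7].

**Lemma 2.8.** *Let $\ell\ge4$. Suppose that $K$ has $D$ blank pairs and no bad closed walk shorter than $\ell$. Then all bad closed walks of length $\ell$ can be destroyed by erasing at most $2ND$ edges.*

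**Proof.** Consider a bad walk $x_0,\dots,x_{\ell-1},x_0$. Let $X$ be the value of its first $\ell-2$ edges, and $Y$ the value of its last two. Suppose that $(x_0,x_{\ell-2})$ is an edge of $K$ of colour $z$, or that these two items coincide and $z=e$. The two shorter closed walks that arise are good, so $z\in X$ and $\bar z\in Y$. This contradicts badness. Hence $\{x_0,x_{\ell-2}\}$ is blank in $K$.

Call $(x_0,x_{\ell-2},X)$ the *signature* of the walk. At most $2ND$ signatures occur, and erasing edges creates no new ones. A *move at $p$* erases the edge $\{x_{\ell-2},x_{\ell-1}\}$ of every current bad closed walk of length $\ell$ with $x_0=p$. Let $Q$ be the number of distinct quadruples $(x_0,x_{\ell-2},x_{\ell-1},X)$ that currently occur. Summed over all $p$, the number of edges erased by a move at $p$ is at most $Q$.

If the quadruple $(a,a',q,X)$ occurs, the move at $q$ eliminates the signature $(a,a',X)$. To see this, take any walk $y_0,\dots,y_{\ell-2}$ from $a$ to $a'$ with value $X$. The closed walk $q,y_0,\dots,y_{\ell-2},q$ is bad, so the move erases $\{y_{\ell-3},y_{\ell-2}\}$. Summed over all $q$, the number of signatures eliminated is therefore at least $Q$.

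A move that erases nothing eliminates nothing. So while $Q>0$, some move erases at least one edge and eliminates at least as many signatures as it erases edges. Repeating such moves proves the lemma. □

**Theorem 2.9.** *Let $\mathcal K$ be 1-local and let the input be complete. If $\nu$ is the largest number of edge-disjoint bad triangles, then*

$$\nu\le\mathrm{OPT}\le 6(1+2N)^{16N^2}\,\nu .$$

**Proof.** Every bad triangle contains an error, which gives the lower bound. For the upper bound, take $\varepsilon=1$, so that $L=16N^2+2$. Erase the $3\nu$ edges of a largest family of edge-disjoint bad triangles. No bad closed walk of length at most three remains.

Apply Lemma 2.8 for $\ell=4,\dots,L$, and then Theorem 2.4. At most $6\nu(1+2N)^{L-3}$ pairs are now blank. Every closed walk has a good shortcut and is therefore good. By 1-locality, the remaining partial colouring is completable. □

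## 3. Classes that are walk-local

Tables arise naturally from amalgamation. Take a hereditary class of colourings in which every colour occurs and $e$ occurs only on the diagonal. Suppose that any two members can be embedded in a third so as to agree on a given common part. Let $x\circ y$ be the set of colours $H(u,w)$ that occur in members with $H(u,v)=x$ and $H(v,w)=y$.

Gluing two triangles along a side shows that both $(x\circ y)\circ z$ and $x\circ(y\circ z)$ consist of the colours that can join the ends of a walk coloured $x,y,z$. The other axioms are immediate. Linear orders, partial orders, and ultrametrics with a fixed set of distances all give tables in this way. The class being fitted need not itself have amalgamation.

**Bucket orders.** Use the table of Section 1, and call a walk *ascending* if all its colours are $<$ or $e$. If all closed walks are good, no ascending closed walk uses $<$. Number each item by the largest number of $<$-edges on an ascending walk that ends there. The resulting bucket order agrees with every edge, so bucket orders are 1-local.

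If this numbering uses more than $h$ buckets, then some $h+1$ items form a chain under walks of value $\{<\}$. No bucket order with at most $h$ buckets respects these walks. So bucket orders with at most $h$ buckets are $(h+1)$-local.

**Preorders and partial orders.** Use the table of partial orders, with colours $e$, $<$, $>$ and "incomparable". Its consistent colourings are the preorders. Suppose all closed walks are good, and write $a\preceq a'$ if there is an ascending walk from $a$ to $a'$. Such a walk has value $\{<\}$ or $\{e\}$. By (1), an edge $(a,a')$ has colour $<$ or $e$ exactly when $a\preceq a'$. So $\preceq$ is a completion, and preorders are 1-local.

For partial orders, the condition on sets of two items also rules out edges of colour $e$. An ascending closed walk of positive length would then be bad, so $\preceq$ is antisymmetric. Partial orders are therefore 2-local.

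Many other cases follow from a finite test.

**Lemma 3.1.** *Suppose that every family of pairwise intersecting values has a common colour. Then the class of all consistent colourings is 1-local.*

**Proof.** Let all closed walks of $K$ be good, and let $\{u,v\}$ be blank. By (1), the values of the walks from $u$ to $v$ intersect pairwise. Give $(u,v)$ a colour $z$ that lies in all of them, or any colour $z$ if there are no such walks.

Take a closed walk that uses the new edge. Start it at $u$, and cut it at every visit to $u$ or $v$. Each piece is either the new edge or an old walk. The value of a closed piece contains $e$, that of a piece from $u$ to $v$ contains $z$, and that of a piece from $v$ to $u$ contains $\bar z$. The value of the whole walk thus contains a power of $z\circ\bar z$, and hence contains $e$.

Repeating this fills all blank pairs. The result is consistent, because all of its triangles are good. □

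The test applies to ultrametrics with distances $0,\dots,h$, whose values are singletons and initial segments. Clusterings are the case $h=1$.

It also applies to Allen's interval algebra [4] and to the region connection calculi RCC5 and RCC8 [15]. For each of these, the relations generated from the basic ones by composition, converse and nonempty intersection form a distributive subalgebra, and in such a subalgebra pairwise intersecting relations have a common element; see Long and Li [14]. Theorem 2.6 therefore repairs a complete network of basic relations in any of these calculi with at most a constant times the minimum number of changes.

Finally, we return to the objective of [16]. The input is a matrix $C$ with entries in $[0,1]$ and $C(u,v)+C(v,u)=1$. Represent a partial order by the matrix $B$ whose entry $B(u,v)$ is $1$ if $u<v$, is $0$ if $v<u$, and is $\frac12$ otherwise.

**Corollary 3.2.** *Minimizing $\|B-C\|_1$ over all partial orders has a deterministic constant-factor approximation algorithm.*

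**Proof.** Round $C$ to a nearest matrix $G$ with entries in $\{0,\frac12,1\}$ and $G(u,v)+G(v,u)=1$, and read $G$ as a complete colouring. Let $A$ be the partial order given by Theorem 2.6, let $\alpha$ be its factor, and let $B^*$ be optimal for $C$. A pair on which two such matrices differ contributes between 1 and 2 to their distance. Hence

$$\|A-G\|_1\le2\alpha\|B^*-G\|_1 .$$

Since $\|G-C\|_1\le\|B^*-C\|_1$, the triangle inequality gives $\|A-C\|_1\le(4\alpha+1)\|B^*-C\|_1$. □

Known hardness results limit how far Theorem 2.6 can be strengthened. Fitting a clustering to complete data is APX-hard [6], so there is no approximation scheme for all walk-local classes unless P = NP. Fitting a linear order to data with blanks is the general feedback arc set problem, which has no constant-factor approximation under the Unique Games Conjecture [11]. Under that conjecture, the term $\varepsilon b$ cannot be dropped.

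The same hard problem arises when an acyclic digraph is fitted to complete data, although there too the only obstacles to completion are cycles. So it matters that the cycles are governed by an associative table.

We leave open whether walk-locality can be replaced by the amalgamation property for every class defined by forbidden triangles.
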